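# The State Complexity of Boosted Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting a learner of deterministic finite automata (DFA) produces a vote of automata, whereas grammatical inference looks for a single one. We ask how many states a target can need if, on every weighted sample, some $k$-state DFA has edge at least $\gamma$. Over $s\ge2$ letters, we show that the logarithm of this number is $(\rho+o(1))^k k^{(s-1)k}$, for an explicit constant $\rho$ and every $0<\gamma\le 1-k^{-1/20}$. At this precision, an almost unanimous vote is as complex as the product of all $k$-state automata. The bound is reached by a language of one word, and it also gives the worst-case number of boosting rounds. In contrast, an edge of $1-1/(2k)$ allows only $2k$ states. Finally, when a confidence oracle trusts a fixed regular set of words, the growth is polynomial if this set is sparse and doubly exponential otherwise.

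## 1. Introduction

A central task of grammatical inference is to recover a DFA from labeled words. Janodet, Nock, Sebban and Suchier (2004) brought boosting to this task. They run a state merging algorithm on successive reweightings of a sample and let the resulting automata vote. An oracle indicates which labels can be trusted. Their analysis rests on a *weak learning assumption*: each automaton must have a positive correlation, or *edge*, with the trusted labels.

This assumption restricts the target language, and it is natural to ask by how much. (i) If small automata are always good weak hypotheses, must the target have a moderately small automaton? (ii) Can the number of rounds be bounded in terms of their size and edge, independently of the sample? The product of all $k$-state DFA gives a doubly exponential bound for (i) and an exponential one for (ii). These bounds ignore the value of the edge, and one might expect far better when every weak hypothesis is 99% accurate. To our knowledge, neither question has been studied.

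Two lines of work come close. First, a vote with a margin is a probabilistic automaton with an isolated cut point, so determinization is at most exponential in the *total* number of states (Rabin, 1963). Ambainis (1996) and Freivalds (2008) gave lower bounds in that measure, the latter by means of linear codes. Over one letter, Gramlich (2003) showed that a constant margin makes the period polynomial, so there the margin matters greatly.

Second, intersections of small DFA have been studied since Kupferman and Mosheiff (2015), without any margin. Spenner (2026) showed that exponentially many factors may be needed. Delb et al. (2026) encode exponential-space computations in an intersection of polynomial-size DFA, each of which watches one tape cell. Classical results on generating powers of alternating groups (Hall, 1936; Dixon, 1969) give intersections of $k$-state DFA with $2^{\Omega((k!)^{s-1})}$ states. In the last two constructions, a negative word may be rejected by an exponentially small fraction of the automata.

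We prove that over two or more letters a margin brings almost no improvement. For a binary alphabet and any fixed edge below 1, the answers to (i) and (ii) are
$$2^{((\rho+o(1))k)^k}\ \text{states}\qquad\text{and}\qquad((\rho+o(1))k)^k\ \text{rounds},\qquad \rho\approx2.27 .$$
Even without the margin, the exponent exceeds that of the group construction by an exponential factor.

We borrow the checking of computations by fingerprints (Lipton, 1990; Dwork & Stockmeyer, 1992) and hashing by polynomial evaluation (Alon et al., 1992). Delb et al. (2026) also use addressed tape cells, and compare unknown transitions with a list of candidates. Such tools readily give some doubly exponential bound. Matching the upper bound is harder: all but $o(k)$ states of a voter must form an essentially arbitrary transition table, which leaves no room for checking the input, and yet nearly all voters must notice every error. Our voters therefore work in shifts. While one small team consults its tables, the others watch the input.

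Section 2 states the main result. Section 3 shows how to read a typical transition table, Section 4 builds a very long counter from such tables, and Section 5 constructs the voters. Section 6 treats confidence oracles.

## 2. Votes of Automata

We fix an alphabet $\Sigma$ of $s\ge2$ letters, two of which are $a$ and $b$. Constants may depend on $s$, and $\tilde O$ hides polylogarithmic factors in $k$. All DFA are complete. We write $A(x)=+1$ if $A$ accepts $x$, and $A(x)=-1$ otherwise. The number of states of the minimal DFA of $L$ is $\mathrm{sc}(L)$. It equals the number of *residuals* $\{z:uz\in L\}$, $u\in\Sigma^*$.

Let $W\subseteq\Sigma^*$ be the set of trusted words, let $L\subseteq W$, and let $y(x)=\pm1$ indicate whether $x\in L$. For $\gamma>0$, we call $L$ *$(k,\gamma)$-weakly learnable on $W$* if, for every finitely supported distribution $d$ on $W$, some DFA $A$ with at most $k$ states satisfies
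$$\sum_x d(x)y(x)A(x)\ge\gamma .$$
This says that assumption (8) of Janodet et al. (2004) can be met on all samples and for all weights. Their confidences are absorbed in $d$.

There are finitely many such DFA, hence finitely many vectors $(y(x)A(x))_A$. By the minimax theorem, as in Freund and Schapire (1996), weak learnability is equivalent to the existence of a distribution $\mu$ on these DFA, the *voters*, such that
$$y(x)\,\mathbb E_{A\sim\mu}A(x)\ge\gamma\qquad\text{for all }x\in W.\tag{1}$$
Let $N_W(k,\gamma)$ be the largest $\mathrm{sc}(L)$ over such $L$. Until Section 6 we take $W=\Sigma^*$ and omit the subscript.

Define
$$\Phi(k)=\rho^kk^{(s-1)k},\qquad \rho=s^se^{1-s}\min_{z>0}\frac{e^z-1}{z^s}.$$
By the asymptotics of Good (1961), the Stirling numbers of the second kind $S(sk,k)$ and $S(sk+1,k)$ both lie within a factor $k^{O(1)}$ of $\Phi(k)$.

Let $G(k)$ count the accessible DFA with at most $k$ states, up to isomorphism and ignoring final states. Such a structure with $j$ states, numbered in breadth-first order, is determined by the partition of its $sj$ transitions and its initial arrow according to their targets (see Bassino & Nicaud, 2007). Hence
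$$G(k)\le\sum_{j\le k}S(sj+1,j)\le\Phi(k)k^{O(1)}.\tag{2}$$

**Lemma 1** *Under (1), two words with different residuals lead to different states with $\mu$-probability at least $\gamma$. Consequently $N(k,\gamma)\le k^{G(k)}$, and $N(k,\gamma)\le2k$ if $\gamma\ge1-1/(2k)$.*

**Proof:** If $uz\in L$ and $vz\notin L$, then $\mathbb E[A(uz)-A(vz)]\ge2\gamma$, which gives the first claim. So the residual of a word is determined by the states it reaches in the $G(k)$ structures, which gives the second.

For the third, take $m$ words with distinct residuals. By Cauchy–Schwarz, each voter sends at least $m^2/k$ ordered pairs of them to equal states. The expected number of such pairs is at most $m+(1-\gamma)m^2\le m+m^2/(2k)$. Thus $m\le2k$. □

**Theorem 1** *For all large $k$, there are a word $w$ with $\log_2|w|\ge\Phi(k)2^{-k^{0.9}}$ and a distribution on DFA with at most $k$ states such that $w$ is accepted with probability 1, and every other word with probability at most $k^{-1/20}/2$. Hence, for all $0<\gamma\le1-k^{-1/20}$,*
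$$\Phi(k)\,2^{-k^{0.9}}\le\log_2N(k,\gamma)\le\Phi(k)\,k^{O(1)}.$$

The lower bound on $N$ follows from the first statement with $L=\{w\}$, and the upper bound from Lemma 1 and (2). The next three sections prove the first statement. Throughout, $k$ is large and
$$K=k-\lceil k^{6/7}\rceil,\qquad R=\lceil6k^{1/20}\rceil .$$

## 3. Reading a Transition Table

Each voter will devote $K$ states to storing a key in their transitions. We want nearly $\Phi(K)$ keys that can be told apart through few entries and exits. Put $h=\lceil K^{1/6}\rceil$, $D=\lceil\log_2K\rceil$, and
$$I=2h^5,\qquad J=2D^4h^4,\qquad F=Dh^2,\qquad\Lambda=Dh+1 .$$

A *table* has *nodes* $[K]=\{1,\dots,K\}$, a set of $J$ absorbing *exits*, and a list of $I$ nodes called *entries*, with repetitions allowed. For each node and letter there is a transition to a node or an exit. We require that $a^F$ lead from every node to an exit.

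The *behavior* $\beta$ of a table maps $(c,x)\in[I]\times\Sigma^\Lambda$ to the exit reached from the $c$-th entry by $xa^F$. The same definition applies to shorter $x$, and padding $x$ with $a$'s does not change the value. Let $B$ be the number of distinct behaviors. Counting tables gives $\log B=O(k\log k)$.

**Lemma 2** *Let $g:[K]\to[K]$ have at most $D^2$ cycles and at most $D$ preimages per point, and let $t\ge1$ be an integer. There is a set $Z$ of at most $D^2+K/t$ points that meets every orbit $i,g(i),g^2(i),\dots$ and has the following property. When points are grouped by the first element of $Z$ on their orbit, each class has at most $Dt$ points.*

**Proof:** Put one point of each cycle in $Z$ and delete its outgoing edge. This leaves a forest. Visit children before parents. Whenever the subtree still attached to the current point has at least $t$ points, add that point to $Z$ and detach the subtree. This happens at most $K/t$ times, and each class has at most $1+D(t-1)$ points. □

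In particular, every orbit reaches $Z$ in fewer than $Dt$ steps.

**Lemma 3** $B\ge\Phi(K)\,2^{-\tilde O(k^{2/3})}$.

**Proof:** Draw $\delta$ uniformly among the $K!\,S(sK,K)$ surjections $[K]\times\Sigma\to[K]$, and write $\delta_\sigma=\delta(\cdot,\sigma)$. We first show that four properties hold together with probability $1-o(1)$. Below, $(K)_j=K(K-1)\cdots(K-j+1)$.

*(a) Every node has at most $D$ preimages under $\delta$.* Consider a uniform map, not necessarily onto, and let $d$ be the number of preimages of a given node. For $d\ge1$, the conditional probability of being onto is nonincreasing in $d$. So
$$\Pr[d\ge D\mid\text{onto}]\le\Pr[d\ge D\mid d\ge1]\le 2s^D/D!=o(1/K).$$

*(b) The map $\delta_a$ has at most $D^2$ cycles.* Given the numbers $d_i=|\delta_a^{-1}(i)|$, it is uniform among the maps with these numbers. A given cycle through distinct nodes $i_1,\dots,i_j$ then occurs with probability $d_{i_1}\cdots d_{i_j}/(K)_j$. The $d_i$ have mean 1, so Maclaurin's inequality bounds their $j$-th elementary symmetric function by $\binom Kj$. The expected number of $j$-cycles is therefore at most $(j-1)!\binom Kj/(K)_j=1/j$. Sum over $j$ and apply Markov's inequality.

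*(c) Some map $g$ with at most $D^2$ cycles sends each node to one of its predecessors under $\delta$.* Choose for each node a uniform preimage in $[K]\times\Sigma$. By symmetry this is a uniform injection. Its first coordinate $g$ has on average $\frac{(K)_j}{j}\cdot\frac{s^j}{(sK)_j}\le1/j$ cycles of length $j$, and we conclude as in (b). Each point has at most $s\le D$ preimages under $g$.

Whenever $\delta_a$ satisfies the hypotheses of Lemma 2, apply it with $t=h^2$, choosing $Z$ as a function of $\delta_a$ alone. Call $i$ *ambiguous* if some $i'\ne i$ in its class has $\delta_b(i')$ in the class of $\delta_b(i)$.

*(d) At most $D^4h^4$ nodes are ambiguous.* Condition on $\delta_a$ and on the numbers $|\delta_b^{-1}(i)|$, assumed to be at most $D$. Then $\delta_b$ is uniform among the maps with these numbers. Two given nodes are sent into a common class with probability at most $D^2h^2/(K-1)$. There are at most $KDh^2$ ordered pairs within classes, so the expected number of ambiguous nodes is at most $2D^3h^4$. Apply Markov's inequality.

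Thus at least half of the surjections satisfy (a)–(d). We turn each of them into a table. Let $X$ consist of $Z$ and the ambiguous nodes, so that $|X|\le J$. Redirect the $a$-transition of each node of $X$ to an exit of its own. Then $a^F$ leads every node to an exit.

Apply Lemma 2 to $g$ with $t=h$, obtaining a set $Z'$. Take as entries the nodes of $Z'\cup\delta_a(X)$, of which there are at most $I$. Every node is reached from $Z'$ by a $\delta$-path of length less than $Dh$. The part of this path after its last redirected transition, or the whole path if there is none, starts at an entry and lies in the table.

The *signature* of a node $i$ is the pair of exits reached from it by $a^F$ and by $ba^F$. The first exit identifies the first point of $X$ on the $\delta_a$-orbit of $i$, and hence the class of $i$. Likewise the second identifies the class of $\delta_b(i)$. Two distinct nodes with equal signatures would therefore both be ambiguous. But then each has its own first exit. So signatures are distinct.

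Along with the behavior $\beta$, record for each $i\in X$ the signatures of $i$ and $\delta_a(i)$. There are at most $(J^4+1)^J=2^{\tilde O(k^{2/3})}$ possible records. Suppose a word $u$ with $|u|<Dh$ leads from entry $c$ to a node $i$. The signature of $i$ is $(\beta(c,u),\beta(c,ub))$. For each letter $\sigma$, the record tells whether $(i,\sigma)$ was redirected, and if so it gives the signature of $\delta(i,\sigma)$. Otherwise $u\sigma$ leads to the node $\delta(i,\sigma)$, whose signature is $(\beta(c,u\sigma),\beta(c,u\sigma b))$.

By induction on $|u|$, the behavior and the record determine $\delta$ with each node renamed by its signature. They are thus shared by at most $K!$ surjections, and $B\ge S(sK,K)/(2(J^4+1)^J)$. □

## 4. A Shared Counter

### 4.1. Keys and Commands

Set
$$d_1=\lfloor\log_2B\rfloor-\lceil\sqrt k\rceil,\quad d_2=\lceil\log_2(Rd_1)\rceil,\quad d_3=\lceil\log_2(Rd_2)\rceil,\quad M=\lfloor2^{d_1}/R\rfloor .$$
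Since $\log\Phi(k)-\log\Phi(K)=\tilde O(k^{6/7})$, Lemma 3 gives
$$M\ge\Phi(k)2^{-k^{0.9}}.\tag{3}$$

A *key* is a triple $r\in\mathbb F_{2^{d_1}}\times\mathbb F_{2^{d_2}}\times\mathbb F_{2^{d_3}}$. Each field is represented using the lexicographically first irreducible polynomial of its degree. A key defines an $\mathbb F_2$-linear map $H_r:\mathbb F_2^M\to V=\mathbb F_2^{d_3}$ as follows. Read the argument as the coefficients of a polynomial and evaluate it at $r_1$. Do the same with the result and $r_2$, and then with $r_3$. Counting roots shows that, for $z\ne0$,
$$\Pr_r[H_r(z)=0]\le\frac M{2^{d_1}}+\frac{d_1}{2^{d_2}}+\frac{d_2}{2^{d_3}}\le\frac3R .\tag{4}$$

As $d_2+d_3=O(\log k)$, there are at most $B$ keys. List the tables lexicographically, keeping only the first table with each behavior. Give the $j$-th key the $j$-th table of this list. We write $\beta_r$ for the behavior attached to $r$.

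An *agent* is a pair $(\tau,r)$ of a *team* $\tau\in[R]$ and a key. It has a register with values in
$$U=U_0\cup\overline{U_0}\cup\{?\},\qquad U_0=V^2\cup\{\dagger\},$$
where $\overline{U_0}$ is a disjoint copy of $U_0$. The initial value is $(0,0)$, and $|U|=\tilde O(R^2)$.

A *command* $(\tau,u,c,x,\omega,u_1,u_0)$ affects only the agents of team $\tau$ whose register is $u$. Such an agent sets its register to $u_1$ if $\beta_r(c,x)=\omega$, and to $u_0$ otherwise. MOVE$(\tau,u,u')$ prints a command with $u_1=u_0=u'$ and some fixed $c,x,\omega$.

### 4.2. The Counting Program

Algorithm 1 is a nondeterministic program that prints commands. In each pass it guesses an $M$-bit number $z$, least significant bit first, and computes $z'=z+1 \bmod 2^M$. It has no room to store these numbers. The agents check that each guess equals the previous $z'$. The $i$-th unit vector is written $\mathbf 1_i$, and both update maps leave $\dagger$ unchanged.

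```
procedure UPDATE(φ)
    for all teams τ, all v ∈ U₀, all keys r do
        MOVE(τ, v, ?);
        for all (c, x) ∈ [I] × Σ^Λ do
            print (τ, ?, c, x, β_r(c,x), ?, v);
        MOVE(τ, ?, copy of φ(r,v));
    for all teams τ, all v ∈ U₀ do MOVE(τ, copy of v, v);

repeat
    carry ⟵ 1;
    for i = 0 to M − 1 do
        guess a bit z_i;
        z'_i ⟵ z_i xor carry;  carry ⟵ z_i and carry;
        UPDATE( (r,(v,v')) ↦ (v + z_i·H_r(1_i), v' + z'_i·H_r(1_i)) );
    UPDATE( (r,(v,v')) ↦ (v',0) if v = 0, and † otherwise );
until carry = 1;
```

Algorithm 1: The program COUNT. All loops follow a fixed order.

The *honest run* is the one that guesses $0,1,\dots,2^M-1$ in turn.

**Lemma 4** *COUNT works in space $k^{O(1)}$. The honest run halts with no register equal to $\dagger$. Any other halting run leaves $\dagger$ in the registers of all but a fraction $3/R$ of the agents.*

**Proof:** Tables, keys, pairs $(c,x)$ and the index $i$ have $O(k\log k)$ bits. Two behaviors can be compared by running through all $(c,x)$. So $B$, $\beta_r(c,x)$ and $H_r(\mathbf 1_i)$ are computable in polynomial space.

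Next, UPDATE$(\varphi)$ replaces the register $v\in U_0$ of each agent $(\tau,r)$ by $\varphi(r,v)$. Indeed, iteration $(\tau,v,r)$ moves to $?$ the agents of team $\tau$ that hold $v$. Those with a key other than $r$ have a different behavior, so some command returns them to $v$. Only $(\tau,r)$ can remain. It receives $\overline{\varphi(r,v)}$, which stays untouched until the final loop.

Suppose the passes before pass $j$ guessed $0,\dots,j-1$. By induction and linearity, an agent with key $r$ starts pass $j$ with $(H_r(j),0)$. After the guess $z$ it holds $(H_r(j\oplus z),H_r(z'))$. If $z=j$, it survives and the induction continues. This proves the claim on the honest run.

The program halts exactly after guessing $2^M-1$, so any other halting run has a first pass with $z\ne j$. By (4), all but a fraction $3/R$ of the agents then receive $\dagger$, and they keep it. □

## 5. From Agents to Voters

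The word $w$ will be a transcript of the honest run. Each voter simulates one agent and also checks that its input is a transcript.

### 5.1. Transcripts

Let $\langle\cdot\rangle$ denote fixed-length binary codes over $\{a,b\}$. A command is written as
$$b\,\langle\tau\rangle\langle u\rangle\langle c\rangle\;x\;a^{F+\Lambda}\,b\;\langle\omega\rangle\langle u_1\rangle\langle u_0\rangle .\tag{5}$$
All these words have the same length $n=\tilde O(k^{1/3})$.

Fix a one-tape Turing machine that executes COUNT on input $k$ and branches only at the guesses. Its configurations are strings of length $2^\ell\ge n$ over a fixed alphabet, with $\ell=O(\log k)$. To print a command, it writes (5) at the start of an otherwise blank track and makes a special printing step. A step into a halting configuration does not print.

A step is described by three strings $(C,C',Y)$ of length $2^\ell$. Here $C$ and $C'$ are the configurations before and after it. The string $Y$ is the printed command padded with $a$'s, or consists only of $a$'s if nothing is printed. Steps are local. So when $C$ is a configuration, a fixed DFA reading the columns $(C_i,C'_i,Y_i)$ can decide whether they describe a step, and whether $C'$ is halting.

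The *block* of a step is
$$\underbrace{\langle0\rangle\langle C_0,C'_0,Y_0\rangle\cdots\langle2^\ell-1\rangle\langle C_{2^\ell-1},C'_{2^\ell-1},Y_{2^\ell-1}\rangle}_{\text{body}}\ \underbrace{Y_0Y_1\cdots Y_{n-1}}_{\text{tail}},$$
where the *addresses* $\langle i\rangle$ have $\ell$ bits. The *transcript* of a finite run from the initial configuration, halting or not, is the concatenation of its blocks. Let $w$ be the transcript of the honest run. Then $|w|\ge2^M$, which by (3) is the length required.

### 5.2. The Voters

A voter is determined by the following uniform choices, which are built into its transitions:

- an agent $(\tau,r)$;
- independently, a prime $p$ among the $R\ell$ smallest primes above $R\ell$, so that $p=\tilde O(R)$;
- a vector $\xi\in\mathbb F_p^\ell$.

Identify symbols with distinct bounded integers, with $a=0$. The *fingerprint* of a string $P$ of length $2^\ell$ is
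$$f(P)=\sum_iP_i\prod_{j=1}^{\ell}\xi_j^{\,i_j}\in\mathbb F_p,$$
where $i_1,\dots,i_\ell$ are the bits of $i$. A nonzero polynomial of degree at most $\ell$ vanishes at $\xi$ with probability at most $\ell/p$ (Schwartz, 1980). So two distinct strings have equal fingerprints with probability at most $1/R$.

**On watch.** The voter holds its register and a *stored value*, initially the fingerprint of the initial configuration. It parses each block as a body that ends with the first column of address $2^\ell-1$, followed by a tail of $n$ letters. In the body it computes fingerprints using the addresses as written. It enters a rejecting sink if it meets an invalid code or if one of these tests fails:

1. the address of the $i$-th column, counting from 0, is congruent to $i$ modulo $p$;
2. the fixed DFA accepts the columns as a step;
3. $f(C)$ equals the stored value, unless that value is the symbol $\bot$;
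4. the tail, padded with $a$'s, has fingerprint $f(Y)$.

It then stores $f(C')$. It accepts only if it has just watched a whole block whose $C'$ is halting, and its register is not $\dagger$.

Seven elements of $\mathbb F_p$ suffice for this: the column count, the current address, the current monomial, three sums, and the stored value. The voter also keeps its register, its position in the current column or tail, and a bounded amount of other information. This takes $\tilde O(R^9k^{1/3})=\tilde O(k^{47/60})$ states.

**On leave.** If a tail begins with $b\langle\tau\rangle\langle u\rangle$, where $\tau$ is the voter's team and $u$ its register, the voter forgets everything and executes the command.

It reads $\langle c\rangle$ with a tree of $O(I)$ states and moves to the $c$-th entry of the table of $r$. It follows this table until it reaches an exit. Remembering the exit, it waits for the next occurrence of $a^\Lambda b$, which takes $J(\Lambda+1)$ states. On a word of the form (5), the exit is reached within $xa^F$. Since $|x|=\Lambda$, the awaited occurrence ends at the $b$ just before $\langle\omega\rangle$.

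The voter then compares its exit with $\omega$ and loads $u_1$ or $u_0$ accordingly, using $\tilde O(J+|U|)$ states. It goes back on watch at the start of the next block, with stored value $\bot$. Unspecified transitions lead to the sink.

In total, a voter has $K+\tilde O(k^{5/6})\le k$ states.

**Lemma 5** *Every voter accepts $w$. Any word $w'\ne w$ is accepted with probability at most $3/R$.*

**Proof:** On a transcript, every test that is performed succeeds, and each voter's register follows that of its agent. So if the input is the transcript of a halting run, both claims follow from Lemma 4. Transcripts of runs that have not halted are rejected by all voters.

Otherwise write $w'=w_0w_1$, where $w_0$ is the longest prefix that is a transcript, possibly empty. Let $C^*$ be the configuration reached by its run. After $w_0$, every voter is on watch at the start of a block. A tail names at most one team, so all voters outside one team have stored value $f(C^*)$. Nobody goes on leave during a body. We consider the first of the following cases that applies to the first block of $w_1$.

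*Some complete address in the body is wrong.* The first wrong address differs from the correct one by a nonzero integer of absolute value below $2^\ell$. This integer has at most $\ell$ prime divisors. So test 1 succeeds with probability at most $1/R$.

*The body is unfinished, contains an invalid code, or fails test 2.* Then all voters reject.

*The body has $C\ne C^*$.* Test 3 succeeds only for one team or through a collision of fingerprints. This has probability at most $2/R$.

*The body describes a step from $C^*$.* By the maximality of $w_0$, the tail is unfinished or differs from $Y_0\cdots Y_{n-1}$. Whatever it contains, at most one team goes on leave. The other voters reject, unless the tail is complete and test 4 meets a collision. The acceptance probability is at most $2/R$. □

Since $3/R\le k^{-1/20}/2$, Theorem 1 is proved. It also answers question (ii), whatever rule is used to combine the hypotheses.

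**Corollary 1** *Every $(k,\gamma)$-weakly learnable language satisfies (1) with at most $\Phi(k)k^{O(1)}$ voters. Conversely, for large $k$ there is a finite sample with two properties. Every weighting of it admits a DFA with at most $k$ states and error at most $k^{-1/20}/2$. Any function of the outputs of $T$ DFA with at most $k$ states that fits it has*
$$T\ge\Phi(k)2^{-k^{0.9}}/\log_2k .$$

**Proof:** Each voter is a linear combination of the indicator functions of the states of one of the $G(k)$ structures. The voters thus lie in a space of dimension at most $kG(k)$, and Carathéodory's theorem gives the first claim.

For the second, take all words $uv$ with $u$ a prefix and $v$ a suffix of $w$, labeled by $\{w\}$. The error bound follows from Theorem 1 by averaging. A DFA that fits this sample sends the prefixes of $w$ to distinct states. A function of $T$ automata is computed by their product, so $k^T\ge|w|$. □

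## 6. The Effect of a Confidence Oracle

An oracle confines the weak learning assumption to the trusted set $W$. For a fixed regular $W$, we can say exactly when a constant edge keeps the target small. Call $W$ *sparse* if its number of words of length $m$ is bounded by a polynomial in $m$. We use the following standard alternative (see Szilard et al., 1992). A sparse regular language is a finite union of sets $u_0v_1^*u_1\cdots v_d^*u_d$. Any other regular language contains a set $u\{x,x'\}^*v$ with $x\ne x'$ and $|x|=|x'|$.

**Theorem 2** *Fix a regular set $W$ and $0<\gamma<1$. If $W$ is sparse, then $N_W(k,\gamma)\le k^{O(1/\gamma)}$ for $k\ge2$, with a constant depending only on $W$. Otherwise $\log\log N_W(k,\gamma)=\Theta(k\log k)$.*

**Proof:** Intersect each voter with a DFA for $W$. The new voters have at most $k'=O(k)$ states and satisfy (1) on all of $\Sigma^*$. Lemma 1 gives $\log\log N_W(k,\gamma)=O(k\log k)$.

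Suppose $W$ is sparse. We first extend the unary period bound of Gramlich (2003). Fix words $u,v$. For $m\ge k'$, the state of voter $A$ after $uv^m$ is periodic in $m$, with least period $P_A\le k'$. By Lemma 1 the residual of $uv^m$ is also periodic in this range, say with least period $P$. Each residual determines the next, so two of them are equal only if their exponents agree modulo $P$.

Let $q$ be a maximal prime power dividing $P$, and let $m$ be the least common multiple of the $P_A$ that are not divisible by $q$. Then $P\nmid m$, so $uv^{k'}$ and $uv^{k'+m}$ have different residuals. Only voters with $q\mid P_A$ can separate these words. By Lemma 1 they have total weight at least $\gamma$. Summing over $q$ yields
$$\gamma\ln P\le\sum_q\Pr[q\mid P_A]\ln q\le\mathbb E\ln P_A\le\ln k'.$$

The prefixes of words of $W$ also form a finite union of sets $u_0v_1^*u_1\cdots v_d^*u_d$. In a word of such a set, each exponent in turn can be reduced below $k'+(k')^{1/\gamma}$ without changing the residual. All other words have the empty residual. So there are $k^{O(1/\gamma)}$ residuals.

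Suppose now that $W\supseteq u\{x,x'\}^*v$, and let $\eta$ be the morphism $a\mapsto x$, $b\mapsto x'$. If a binary language $L$ has a DFA with $j$ states, then $u\,\eta(L)\,v$ has one with $O(j)$ states, which decodes its input with a delay of $|v|$ letters. Apply this to the voters of Theorem 1, with $s=2$ and a suitable $j=\Theta(k)$. For large $k$, the language $\{u\,\eta(w)\,v\}$ is then $(k,\gamma)$-weakly learnable on $W$, and $\log\log|w|=\Omega(k\log k)$. □

## 7. Conclusion

Over two or more letters, even very accurate weak hypotheses say almost nothing about the size of the target automaton beyond what the product construction gives. A booster that must fit every sample can need as many rounds as there are $k$-state transition structures, up to a factor $2^{o(k)}$. A regular oracle restores a polynomial bound exactly when it trusts a sparse set.

These are worst-case results on exact representation. They concern the existence of weak hypotheses, and do not say that a particular state merging algorithm will find them. The state complexity drops from doubly exponential to linear as $1-\gamma$ decreases from $k^{-1/20}$ to $1/(2k)$. We have not optimized the exponent $1/20$, and we leave open whether it can be brought arbitrarily close to 1.
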